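## PRESERVATION OF CONVERGENCE OF CONVEX FUNCTIONS WITHOUT CONSTRAINT QUALIFICATIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The basic operations of convex analysis preserve epigraphical convergence on $R^n$ when the limits satisfy an interiority condition. We determine exactly when this condition can be dropped, for families of closed proper convex functions invariant under translation, rescaling and the addition of affine functions. In such a family, addition preserves convergence up to additive constants, whenever the sums are proper, if and only if the increments of the functions are superadditive on the members of one finite cover of $R^n$ by polyhedral cones. The same criterion governs infimal convolution, the two operations involving linear transformations, and Lipschitz dependence of minimizers on the right-hand sides of linear constraints. Corresponding characterizations are proved for invariant families of maximal monotone operators and for approximation on grids.

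**1. Introduction.** An approximation scheme usually replaces the ingredients of a problem one at a time, and one then needs to know that the assembled problems converge. For convex functions on $R^n$ the basic results are due to McLinden and Bergstrom [10]. They proved that $f_\alpha\to f_\infty$ and $g_\alpha\to g_\infty$ imply $f_\alpha+g_\alpha\to f_\infty+g_\infty$, provided that

$$0\in\operatorname{int}(\operatorname{dom}f_\infty-\operatorname{dom}g_\infty).\tag{1.1}$$

They obtained parallel results for infimal convolution, linear transformations and subdifferentials. The later extensions to normed spaces [3], nonconvex functions [16, Chapter 7] and monotone operators [13] also rest on qualification conditions.

Some parts of convex optimization have a duality theory which needs no qualification. Examples are linear programming, Minty's monotone networks [11], and Rockafellar's monotropic programming [15]. It is therefore natural to ask for which classes of problems feasibility alone preserves convergence.

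We answer this for every class which is closed under changes of origin and scale and under the addition of affine functions. There are just two possibilities. In the first, the functions are limits of smooth ones whose Hessians all lie in one polyhedral cone of positive semidefinite matrices. Then addition, infimal convolution and fixed linear transformations preserve convergence whenever their results are proper, and minimizers depend in a Lipschitz manner on the right-hand sides of linear constraints. In the second, each of these properties fails, and addition fails even when (1.1) holds with the relative interior in place of the interior. Convergence of the results is understood up to additive constants. This suffices for passing to the limit in solutions, and the constants are unavoidable already for $n=1$.

The relevant class of functions has appeared before, in integer programming. It was introduced by Murota, Saito and Weismantel [12] to obtain an optimality criterion, and studied under the name *cone superadditive* by Kobayashi, Murota and Weismantel [9]. Its connection with convergence appears to be new. Our Lipschitz estimate uses the exchange argument familiar from [4], [6] and [12]. For positive definite quadratic functions it corresponds to the bound of Forsgren and Sporre [5] on weighted least-squares solutions. Its converse is an analogue for functions of the theorem of Walkup and Wets [18], by which Hoffman's estimate [7] characterizes polyhedra.

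Notation and background are collected in §2. In §3 we state the main theorem and describe the class in several ways. Sufficiency is proved in §4 for addition and composition, where the linear transformation is also allowed to vary, and in §5 for the dual operations. Necessity is proved in §6. We treat maximal monotone operators in §7. In §8 we show that discretization is governed by the same condition with rational cones.

**2. Definitions and background results.** We follow the notation of [10] and [14]. The index $\alpha$ runs through $1,2,\dots$, and $\infty$ marks a limit. We write $f_\alpha\to f_\infty$ when the epigraphs converge in the Painlevé–Kuratowski sense, and $T_\alpha\to T_\infty$ when the graphs $G(T_\alpha)$ of operators do. We say that $f_\alpha\to f_\infty$ *up to constants* if $f_\alpha-c_\alpha\to f_\infty$ for some real numbers $c_\alpha$. In that case every cluster point of minimizers of the $f_\alpha$ minimizes $f_\infty$.

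For a linear transformation $A$ we put $(fA)(x)=f(Ax)$ and $(Af)(b)=\inf\{f(x)\mid Ax=b\}$. Infimal convolution is denoted by $\square$. A *cone* will always be a polyhedral convex cone, and $C^+=\{p\mid p\cdot u\ge0\ \forall u\in C\}$.

**THEOREM 1.** For $\alpha=1,\dots,\infty$ let $f_\alpha$ be closed proper convex on $R^n$. Then $f_\alpha\to f_\infty$ if and only if $f_\alpha^*\to f_\infty^*$. Also, $f_\alpha\to f_\infty$ up to constants if and only if $\partial f_\alpha\to\partial f_\infty$.

These assertions are due to Wijsman [19] and Attouch [1], respectively. If all the functions are nonnegative and vanish at $0$, the constants can be taken to be zero.

The *resolvent* of a monotone operator $T$ is the nonexpansive mapping $J_T=(I+T)^{-1}$. It is everywhere defined exactly when $T$ is maximal. The point $J_{\partial f}(w)$ is the minimizer of $f+\frac12\|\cdot-w\|^2$.

**THEOREM 2.** Maximal monotone operators on $R^n$ satisfy $T_\alpha\to T_\infty$ if and only if their resolvents converge pointwise, and hence uniformly on bounded sets. A sequence of such operators whose graphs all meet one bounded set has a subsequence converging to a maximal monotone operator. This limit is a subdifferential if the terms are.

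For these facts and the following ones see [16, Chapters 2, 7 and 12]. For $T$ maximal monotone and $\lambda>0$, the Yosida approximation $Y_\lambda T=(T^{-1}+\lambda I)^{-1}$ is a Lipschitz monotone mapping on $R^n$ with graph $\{(x+\lambda y,y)\mid y\in T(x)\}$. When $T=\partial f$, it is the gradient of the envelope

$$e_\lambda f=f\,\square\,(2\lambda)^{-1}\|\cdot\|^2 .$$

The envelopes increase to $f$ as $\lambda\downarrow0$, and an increasing sequence of closed functions converges to its supremum. The gradient $\nabla e_\lambda f$ is differentiable almost everywhere, and its derivatives are symmetric with eigenvalues in $[0,1/\lambda]$. For a family $\mathcal F$ we let $\mathcal H(\mathcal F)$ be the set of all these derivatives, for $f\in\mathcal F$ and $\lambda>0$.

A *partial quadratic form* is the sum of a positive semidefinite quadratic form and the indicator of a subspace. The resolvents of their subdifferentials are exactly the symmetric matrices with eigenvalues in $[0,1]$.

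**3. Families of finite type.** Let $\mathcal F$ be a family of closed proper convex functions on $R^n$. We call it *invariant* if, along with $f$, it contains every function

$$x\mapsto tf(a+sx)+c\cdot x+d\qquad(s,t>0;\ a,c\in R^n;\ d\in R).$$

We say it is *of finite type* if $R^n$ is covered by finitely many cones such that

$$f(x+u)+f(x+v)\le f(x)+f(x+u+v)\tag{3.1}$$

whenever $f\in\mathcal F$, $x\in R^n$, and $u,v$ lie in the same cone. This is cone superadditivity [9], with one choice of cones for the whole family.

Suppose an operation is applied to sequences from $\mathcal F$ which converge to closed proper convex functions, not necessarily in $\mathcal F$. Let $h_\alpha$, $\alpha=1,\dots,\infty$, be the results; for instance, $h_\alpha=f_\alpha+g_\alpha$. The operation is *stable* on $\mathcal F$ if $\operatorname{cl}h_\alpha\to\operatorname{cl}h_\infty$ up to constants whenever all the $h_\alpha$, including $h_\infty$, are proper. Properness has to be assumed, as [10, Example 2] shows.

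Our main result is the following.

**THEOREM 3.** For an invariant family $\mathcal F$ of closed proper convex functions on $R^n$, the following conditions are equivalent.

(a) $\mathcal F$ is of finite type.

(b) Addition is stable on $\mathcal F$.

(c) Infimal convolution is stable on $\mathcal F$.

(d) For every linear transformation $A$ into $R^n$, the operation $f\mapsto fA$ is stable on $\mathcal F$.

(e) For every linear transformation $A$ defined on $R^n$, the operation $f\mapsto Af$ is stable on $\mathcal F$.

(f) For every linear transformation $A$ defined on $R^n$ there is a $\kappa$ with this property. If $f\in\mathcal F$ attains finite minima on $\{x\mid Ax=b\}$ and on $\{x\mid Ax=b'\}$, then each minimizer on the first set lies within $\kappa\|b-b'\|$ of a minimizer on the second.

The proof will be completed in §6. We begin by translating (3.1) into a condition on subdifferentials. For a matrix $B$ with $n$ columns, put

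$$\Delta_B=\{(u,B^*s)\mid s_i(Bu)_i\ge0\text{ for all }i\}.$$

An operator $T$ has *type $B$* if $G(T)-G(T)\subset\Delta_B$. A family of operators is *of finite type* if its members have a common type.

**LEMMA 1.** A family $\mathcal T$ of maximal monotone operators is of finite type if and only if the sets $G(T)-G(T)$, $T\in\mathcal T$, lie in one finite union of products $C\times C^+$ of cones. In that case the families $\{T^{-1}\mid T\in\mathcal T\}$ and $\{Y_\lambda T\mid T\in\mathcal T,\ \lambda>0\}$ are of finite type. The set $\Delta_B$ is closed, so limits of operators of type $B$ have type $B$.

PROOF. For a vector $\sigma$ with entries in $\{-1,0,1\}$ put

$$C_\sigma=\{u\mid\sigma_i(Bu)_i\ge0\text{ for all }i\}.$$

By Farkas' lemma, $C_\sigma^+$ consists of the vectors $B^*s$ in which each $s_i$ is a nonnegative multiple of $\sigma_i$. Hence $\Delta_B=\bigcup_\sigma C_\sigma\times C_\sigma^+$, which is closed. Conversely, a finite union of products $C\times C^+$ lies in $\Delta_B$ if the rows of $B$ include generators of every $C^+$.

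The statement about inverses follows from $C^{++}=C$. If $T$ has type $B$, then every $T+\lambda I$ has the type obtained by appending the rows of $I$ to $B$. These two facts give the statement about $Y_\lambda T$. $\square$

Call a set $C$ *acute* for a set $K$ of matrices if $u\cdot Mv\ge0$ for all $u,v\in C$ and $M\in K$.

**LEMMA 2.** For any family $\mathcal F$ of closed proper convex functions on $R^n$, the following are equivalent.

(i) $\mathcal F$ is of finite type.

(ii) $\{\partial f\mid f\in\mathcal F\}$ is of finite type.

(iii) $R^n$ is covered by finitely many cones which are acute for $\mathcal H(\mathcal F)$.

(iv) There are $a_1,\dots,a_N\in R^n$ such that each $f\in\mathcal F$ is a limit of $C^2$ functions whose Hessians are everywhere nonnegative combinations of the matrices $a_ia_i^*$.

PROOF. (i)$\Rightarrow$(ii). Let the rows of $B$ be the normals of all the inequalities defining the cones. Two vectors whose images under $B$ have no coordinates of opposite sign both lie in any of the cones containing their sum. So (3.1) applies to them.

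Let $y\in\partial f(x)$ and $y+p\in\partial f(x+u)$. Suppose that each $(Bv)_i$ is a nonnegative multiple of $(Bu)_i$. For small $t>0$ we can apply (3.1) to $tv$ and $u-tv$, obtaining

$$f(x+tv)+f(x+u-tv)\le f(x)+f(x+u).$$

The subgradient inequalities now give $p\cdot v\ge0$. Since this holds for all such $v$, Farkas' lemma yields $(u,p)\in\Delta_B$.

(ii)$\Rightarrow$(iii). By Lemma 1 the gradients $\nabla e_\lambda f$ have a common type $B$. Passing to the limit in difference quotients gives $(u,Hu)\in\Delta_B$ for all $u$ and all $H\in\mathcal H(\mathcal F)$. The cones $C_\sigma$ with all $\sigma_i=\pm1$ cover $R^n$. Take $u,v$ in one of them and $t>0$, and write $H(u+tv)=B^*s$ with $s_i(B(u+tv))_i\ge0$. Where $(Bv)_i\ne0$, the number $(B(u+tv))_i$ is nonzero and has the same sign. Hence $v\cdot H(u+tv)=s\cdot Bv\ge0$. Now let $t\downarrow0$.

(iii)$\Rightarrow$(i) and (iv). Let $K$ be the set of all symmetric matrices for which the given cones are acute. Acuteness need only be tested on generators, so $K$ is a polyhedral cone. Its members are positive semidefinite because the cones cover $R^n$. Decomposing the generators of $K$ into terms of rank one produces the vectors $a_i$.

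Let $\varphi_\lambda$ be the convolution of $e_\lambda f$ with a smooth even probability density supported in the ball of radius $\lambda$. Its Hessians lie in $K$, and $0\le\varphi_\lambda-e_\lambda f\le\lambda/2$. So $\varphi_\lambda\to f$ as $\lambda\downarrow0$, which proves (iv). Integration of $v\cdot\nabla^2\varphi_\lambda(x+su+tv)u\ge0$ over $0\le s,t\le1$ gives (3.1) for $\varphi_\lambda$. Since $\varphi_\lambda$ also tends to $f$ pointwise, (i) follows, with the same cones.

(iv)$\Rightarrow$(ii). For one of the $C^2$ functions $\varphi$, the difference $\nabla\varphi(x+u)-\nabla\varphi(x)$ has the form $\sum d_i(a_i\cdot u)a_i$ with $d_i\ge0$. Thus $\nabla\varphi$ has the type whose rows are the $a_i$. Apply Theorem 1 and Lemma 1. $\square$

By these lemmas, finite type is retained on passing to conjugates or adjoining limits. By (3.1), it is retained under direct sums, and under proper sums and proper compositions with a fixed linear transformation.

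Here are some examples. For fixed vectors $a_i$, the proper functions $\sum\varphi_i(a_i\cdot x)$, with arbitrary closed proper convex $\varphi_i$ on $R$, form a family of finite type. So do the functions $\log\sum\mu_i\exp(a_i\cdot x)$ with $\mu_i>0$, whose Hessians are nonnegative combinations of the $(a_i-a_j)(a_i-a_j)^*$. So do the $C^2$ functions having positive definite Hessians with condition number below a fixed bound. Examples from discrete convex analysis are given in [9].

**4. Addition and composition with linear transformations.** The next theorem assumes neither interiority nor the existence of multipliers. Its rank hypothesis, which resembles that of Janin [8], holds automatically when $A_\alpha$ does not depend on $\alpha$.

**THEOREM 4.** For $\alpha=1,\dots,\infty$ let $f_\alpha$ be closed proper convex on $R^n$, with $\partial f_\alpha$ of type $B$, and let $A_\alpha\colon R^m\to R^n$ be linear, with $f_\alpha A_\alpha$ proper. Assume $f_\alpha\to f_\infty$ and $A_\alpha\to A_\infty$. Suppose that every set of rows which is linearly dependent in $BA_\infty$ is also dependent in $BA_\alpha$ for all large $\alpha$. Then $f_\alpha A_\alpha\to f_\infty A_\infty$ up to constants.

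Sums of any number of terms are a special case.

**COROLLARY 4A.** Let $\mathcal F$ be of finite type. For $i=1,\dots,k$ let $f^i_\alpha\in\mathcal F$ converge to a closed proper convex function $f^i_\infty$. If $\sum_i f^i_\alpha$ is proper for $\alpha=1,\dots,\infty$, then $\sum_i f^i_\alpha\to\sum_i f^i_\infty$ up to constants.

PROOF. The functions $F_\alpha(x^1,\dots,x^k)=\sum_i f^i_\alpha(x^i)$ converge by [10, Theorem 6], and their subdifferentials have a common block diagonal type. Apply Theorem 4 with $A_\alpha x=(x,\dots,x)$. $\square$

The theorem rests on two lemmas. The first is a known approximate chain rule (compare [2]).

**LEMMA 3.** Let $f$ be closed proper convex, let $fA$ be proper, and let $x^*\in\partial(fA)(x)$. Then there are $(z_k,y_k)\in G(\partial f)$ with $z_k\to Ax$ and $A^*y_k\to x^*$.

PROOF. The functions $(e_{1/k}f)A$ increase to $fA$. By Theorem 1 there are $x_k\to x$ such that $y_k=\nabla e_{1/k}f(Ax_k)$ satisfies $A^*y_k\to x^*$. We have $y_k\in\partial f(z_k)$ for $z_k=(I+k^{-1}\partial f)^{-1}(Ax_k)$. These resolvents are nonexpansive and tend to the identity on $\operatorname{dom}f$, so $z_k\to Ax$. $\square$

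For a matrix $E$, let $\chi(E)$ be the least nonnegative number such that $\|s\|\le\chi(E)\|E^*s\|$ whenever the rows of $E$ indexed by the support of $s$ are linearly independent. Constants of this kind are familiar from weighted least squares [17], [5].

**LEMMA 4.** Let $f$ be closed proper convex, with $\partial f$ of type $B$ and $fA$ proper. Then for every $x\in R^m$ and $(z,y)\in G(\partial f)$,

$$\|J_{\partial(fA)}(x+A^*y)-x\|\le\chi(BA)\,\|B(z-Ax)\|.\tag{4.1}$$

PROOF. Put $E=BA$, $x'=J_{\partial(fA)}(x+A^*y)$ and $d=x'-x$. Then $A^*y-d\in\partial(fA)(x')$. Lemma 3 supplies $(z_k,y_k)\in G(\partial f)$ with $z_k\to Ax'$ and $r_k:=A^*(y_k-y)\to-d$.

Fix $k$ and write $y_k-y=B^*s$ with $s_i(B(z_k-z))_i\ge0$. Thus $r_k=E^*s$. By Carathéodory's theorem for cones, $r_k=E^*s'$, where each $s'_i$ is a nonnegative multiple of $s_i$ and the rows on the support of $s'$ are independent. Therefore $\|s'\|\le\chi(E)\|r_k\|$, and

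$$\begin{aligned}0\le s'\cdot B(z_k-z)&=s'\cdot\big(Ed+B(z_k-Ax')-B(z-Ax)\big)\\&\le r_k\cdot d+\chi(E)\|r_k\|\big(\|B(z_k-Ax')\|+\|B(z-Ax)\|\big).\end{aligned}$$

In the limit, $\|d\|^2\le\chi(E)\|d\|\,\|B(z-Ax)\|$. $\square$

PROOF OF THEOREM 4. For large $\alpha$, every independent set of rows of $BA_\alpha$ is independent in $BA_\infty$. The smallest singular values of these submatrices therefore stay away from zero, and $\chi(BA_\alpha)$ is bounded by some number $\chi$.

Let $J_\alpha$ be the resolvent of $\partial(f_\alpha A_\alpha)$. Fix $w$ and $\varepsilon>0$, and put $x=J_\infty(w)$. Lemma 3 gives $(z_\infty,y_\infty)\in G(\partial f_\infty)$ such that

$$\|B(z_\alpha-A_\alpha x)\|<\varepsilon,\qquad\|x+A_\alpha^*y_\alpha-w\|<\varepsilon$$

for $\alpha=\infty$. Since $\partial f_\alpha\to\partial f_\infty$, the same inequalities hold for all large $\alpha$ with suitable $(z_\alpha,y_\alpha)\in G(\partial f_\alpha)$. By (4.1) and nonexpansiveness, $\|J_\alpha(w)-x\|\le(1+\chi)\varepsilon$. Hence $J_\alpha\to J_\infty$ pointwise, and Theorems 2 and 1 finish the proof. $\square$

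We remark that the constants $c_\alpha$ always satisfy $\liminf c_\alpha\ge0$, because $\liminf f_\alpha(A_\alpha x_\alpha)\ge f_\infty(A_\infty x)$ whenever $x_\alpha\to x$. If a single such sequence has $f_\alpha(A_\alpha x_\alpha)\to f_\infty(A_\infty x)<+\infty$, then also $\limsup c_\alpha\le0$, and the constants can be omitted. In general they cannot.

EXAMPLE 1. On $R$ let $f_\alpha(x)=\max\{0,1-\alpha x\}$ and $g_\alpha(x)=f_\alpha(-x)$. The limits are the indicators of the two half-lines, with sum $\delta(\cdot\mid\{0\})$. But $f_\alpha+g_\alpha=\max\{2,1+\alpha|x|\}$ converges to $2+\delta(\cdot\mid\{0\})$.

The rank hypothesis is sharp for every $B$ and every convergent sequence $(A_\alpha)$.

EXAMPLE 2. Suppose the rows indexed by $\Lambda$ are dependent in $BA_\infty$ but independent in infinitely many $BA_\alpha$. Let $f$ be the indicator of $\{z\mid(Bz)_i=0\ \forall i\in\Lambda\}$. Then $\partial f$ has type $B$. Infinitely many of the $fA_\alpha$ are indicators of subspaces of smaller dimension than $\operatorname{dom}fA_\infty$, so the conclusion fails.

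**5. Inf-convolution and images of functions.** For the dual operations we obtain closedness as well as convergence. Given $f$, $A$ and $\varepsilon\ge0$, call $x$ an *$\varepsilon$-solution for $b$* if $(Af)(b)$ is finite, $Ax=b$, and $f(x)\le(Af)(b)+\varepsilon$.

**THEOREM 5.** Let $\mathcal F$ be of finite type and let $A\colon R^n\to R^m$ be linear.

(i) Infimal convolution and the operation $f\mapsto Af$ are stable on $\mathcal F$.

(ii) There is a $\kappa$ such that the following holds for all $f\in\mathcal F$. If $x$ is an $\varepsilon$-solution for $b$ and some $\varepsilon'$-solution for $b'$ exists, then an $(\varepsilon+\varepsilon')$-solution for $b'$ lies within $\kappa\|b-b'\|$ of $x$.

(iii) For $f,g\in\mathcal F$, each of $Af$ and $f\,\square\,g$ is closed whenever it is proper.

We use a standard form of Hoffman's estimate.

**LEMMA 5.** For a cone $C$ and a linear transformation $A$ there is a $\kappa$ such that each $z\in C$ can be written $z=u+v$ with $u,v\in C$, $Av=0$ and $\|u\|\le\kappa\|Az\|$.

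PROOF. Let the columns of a matrix $P$ generate $C$, and let $z=Pt$ with $t\ge0$. Choose $t'$ to minimize $\sum t'_i$ subject to $0\le t'\le t$ and $APt'=APt$. Its support $\Lambda$ carries no nonzero $r\ge0$ with $APr=0$, since a small multiple of $r$ could be subtracted from $t'$. For each of the finitely many index sets $\Lambda$ with this property, compactness gives $\|Pr\|\le\kappa_\Lambda\|APr\|$ for all $r\ge0$ carried by $\Lambda$. Take $u=Pt'$. $\square$

PROOF OF THEOREM 5. The functions $Af$ and $f\,\square\,g$ are proper exactly when their conjugates $f^*A^*$ and $f^*+g^*$ are [14, Theorems 12.2, 16.3, 16.4]. The family of conjugates is of finite type, so (i) follows from Theorem 4, Corollary 4A and Theorem 1.

For (ii), choose $\kappa$ to serve in Lemma 5 for all the cones in (3.1). Let $x'$ be an $\varepsilon'$-solution for $b'$, and decompose $x'-x=u+v$ within one of the cones. Since $A(x+v)=b$, we have $f(x+v)\ge f(x)-\varepsilon$. Then (3.1) gives $f(x+u)\le f(x')+\varepsilon$. Thus $x+u$ is the required point.

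For (iii), let $Af$ be proper, $b_k\to b$ and $(Af)(b_k)\le\mu<+\infty$. Passing to a subsequence, we may assume $\sum\|b_{k+1}-b_k\|<\infty$. Given $\varepsilon>0$, repeated use of (ii) yields $(1-2^{-k})\varepsilon$-solutions $x_k$ for $b_k$ with $\|x_{k+1}-x_k\|\le\kappa\|b_{k+1}-b_k\|$. They converge to a point $x$ with $Ax=b$ and $f(x)\le\mu+\varepsilon$. Hence $(Af)(b)\le\mu$. Finally, $f\,\square\,g$ is a linear image of the direct sum of $f$ and $g$. $\square$

The duality theorem of monotropic programming [15] now extends to the whole class.

**COROLLARY 5A.** If $f$ and $g$ belong to a family of finite type, then

$$\inf_x\{f(x)+g(x)\}=\sup_y\{-f^*(y)-g^*(-y)\},$$

unless the left side is $+\infty$ and the right side is $-\infty$.

PROOF. Put $h(b)=\inf\{f(x)+g(x')\mid x-x'=b\}$. The two sides are $h(0)$ and $h^{**}(0)$. If the right side exceeds $-\infty$, then $h$ is proper, hence closed by Theorem 5. If the left side is below $+\infty$, apply the same argument to $f^*$ and $g^*(-\,\cdot)$. $\square$

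**6. Necessity of finite type.** We now show that every other invariant family contains an obstruction to convergence.

**THEOREM 6.** Let $\mathcal F$ be invariant and not of finite type. Then there are sequences $f_\alpha,g_\alpha\in\mathcal F$, nonnegative and vanishing at $0$, which converge to partial quadratic forms and have subgradients $p_\alpha\in\partial f_\alpha(u_\alpha)$, $q_\alpha\in\partial g_\alpha(v_\alpha)$ satisfying

$$u_\alpha\to w,\qquad v_\alpha\to w,\qquad p_\alpha+q_\alpha\to-w\tag{6.1}$$

for some unit vector $w$.

We need two lemmas on matrices. The first constructs a finite cover from local information, by the bisection argument used for Cousin's lemma.

**LEMMA 6.** Let $K$ be a set of $n\times n$ matrices. Suppose that each $w\ne0$ has a neighborhood $V(w)$ such that $w\cdot Mu\ge0$ and $u\cdot Mw\ge0$ for all $u\in V(w)$ and $M\in K$. Then $R^n$ is covered by finitely many cones which are acute for $K$.

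PROOF. Nonnegative combinations of the points of an acute set form an acute set. So it suffices to show that every closed cube not containing $0$ is a finite union of acute polytopes, and to apply this to the facets of $[-1,1]^n$.

We use induction on the dimension of the cube. A single point is acute by hypothesis. If the assertion fails for a cube of positive dimension, repeated bisection gives nested cubes for which it fails, shrinking to a point $w$. One of them, say $P$, lies in $V(w)$. By induction its facets are finite unions of acute polytopes $Z$. Each $\{w\}\cup Z$ is acute, and the convex hulls of these sets have union $P$. This is a contradiction. $\square$

**LEMMA 7.** Let $K$ be a set of symmetric positive definite matrices, closed under multiplication by positive numbers. Suppose $\|(Q+Q')^{-1}Q\|\le\kappa$ for all $Q,Q'\in K$. Then $K$ satisfies the hypothesis of Lemma 6.

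PROOF. Fix $w\ne0$. It suffices to find $\gamma>0$ with $\|Qw\|\le\gamma\,w\cdot Qw$ for all $Q\in K$, since the ball of radius $1/\gamma$ about $w$ then serves as $V(w)$. If there is no such $\gamma$, we can choose $Q_\alpha\in K$ with $w\cdot Q_\alpha w=1$ and $\|Q_\alpha w\|\to\infty$.

Let $\xi^i_\alpha$ be orthonormal eigenvectors of $Q_\alpha$, with eigenvalues $\mu^i_\alpha$. Along a subsequence,

$$\xi^i_\alpha\to\xi^i,\qquad\mu^i_\alpha\to\mu^i\in[0,\infty],\qquad Q_\alpha w/\|Q_\alpha w\|\to\eta .$$

Let $L$ be spanned by the $\xi^i$ with $\mu^i<\infty$, and let $\Pi$ be the orthogonal projection onto $L$. From $\mu^i_\alpha(w\cdot\xi^i_\alpha)^2\le1$ we get $w\in L$. Since $Q_\alpha w\cdot\xi^i_\alpha$ is bounded when $\mu^i<\infty$, we get $\Pi\eta=0$.

Choose positive $t_\alpha\to0$ such that $t_\alpha\mu^i_\alpha\to\infty$ whenever $\mu^i=\infty$. Fix any $Q\in K$ and put $z_\alpha=(Q+t_\alpha Q_\alpha)^{-1}Q\eta$. Then $\|z_\alpha\|\le\kappa$ and

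$$t_\alpha\mu^i_\alpha\,(z_\alpha\cdot\xi^i_\alpha)=Q(\eta-z_\alpha)\cdot\xi^i_\alpha .$$

Let $z$ be a cluster point of $(z_\alpha)$. The indices with $\mu^i=\infty$ give $z\in L$, and the others give $Q(\eta-z)\perp L$. As $w\in L$, it follows that

$$Qw\cdot\eta=Qw\cdot z\le\kappa\|\Pi Qw\|.$$

This holds for every $Q\in K$. Taking $Q=Q_\alpha/\|Q_\alpha w\|$ and passing to the limit gives $1\le\kappa\|\Pi\eta\|=0$, which is absurd. $\square$

PROOF OF THEOREM 6. Let $K=\{H+\delta I\mid H\in\mathcal H(\mathcal F),\ \delta>0\}$. This set is closed under positive multiples, because $t\,e_\lambda f=e_{\lambda/t}(tf)$. A cone acute for $K$ is acute for $\mathcal H(\mathcal F)$. By Lemmas 2, 6 and 7, the matrices $(Q+Q')^{-1}Q$ with $Q,Q'\in K$ are therefore unbounded.

Choose $Q_\alpha,Q'_\alpha\in K$ and $r_\alpha\to0$ such that $h_\alpha=(Q_\alpha+Q'_\alpha)^{-1}Q_\alpha r_\alpha$ is a unit vector. We may assume $h_\alpha\to w$. With $k_\alpha=h_\alpha-r_\alpha$ we have $k_\alpha\to w$ and

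$$Q_\alpha k_\alpha+Q'_\alpha h_\alpha=0 .$$

Suppress the index $\alpha$ for the moment. Write $Q=H+\delta I$ and $Q'=H'+\delta'I$, where $H$ and $H'$ are Hessians of envelopes with parameters $\lambda$ and $\lambda'$. After multiplying $Q$ and $Q'$ by a common factor, we may assume $\delta+\delta'=1$. Put

$$p=Hk,\qquad q=H'h,\qquad u=k-\lambda p,\qquad v=h-\lambda'q .$$

Then $p+q=-(\delta k+\delta'h)\to-w$. The bounds on the eigenvalues of $H$ and $H'$ give

$$\lambda\|p\|^2+\lambda'\|q\|^2\le p\cdot k+q\cdot h=(p+q)\cdot h-p\cdot r=(p+q)\cdot k+q\cdot r .$$

Both $(p+q)\cdot h$ and $(p+q)\cdot k$ tend to $-1$. Hence eventually $\lambda\|p\|\le\|r\|$ and $\lambda'\|q\|\le\|r\|$. This proves (6.1).

It remains to realize these vectors, up to vanishing errors, by members of $\mathcal F$. Suppose $H$ is the derivative of $\nabla e_\lambda f$ at $z$. Put $y=\nabla e_\lambda f(z)$ and $x=z-\lambda y$, so that $y\in\partial f(x)$. For $\tau>0$ the function

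$$f^\tau(\zeta)=\tau^{-2}\big(f(x+\tau\zeta)-f(x)-\tau y\cdot\zeta\big)$$

belongs to $\mathcal F$, is nonnegative, and vanishes at $0$. The resolvent of $\lambda\partial f^\tau$ is

$$\zeta\mapsto\zeta-\lambda\tau^{-1}\big(\nabla e_\lambda f(z+\tau\zeta)-y\big),$$

which tends to $I-\lambda H$ as $\tau\downarrow0$. So $f^\tau$ converges to a partial quadratic form $\varphi$ with $G(\partial\varphi)=\{(\zeta-\lambda H\zeta,H\zeta)\mid\zeta\in R^n\}$. In particular $p\in\partial\varphi(u)$.

Restore the index. Let $f_\alpha$ be one of the functions $f^\tau$, chosen so that $J_{\partial f_\alpha}$ is within $1/\alpha$ of $J_{\partial\varphi_\alpha}$ on the ball of radius $\alpha+\|u_\alpha+p_\alpha\|$. Then $G(\partial f_\alpha)$ contains a pair within $2/\alpha$ of $(u_\alpha,p_\alpha)$, and we replace $(u_\alpha,p_\alpha)$ by it. Along a subsequence the matrices $J_{\partial\varphi_\alpha}$ converge to a symmetric matrix with eigenvalues in $[0,1]$. Thus $(f_\alpha)$ converges to a partial quadratic form. The $g_\alpha$ are obtained from the $H'_\alpha$ in the same way. $\square$

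PROOF OF THEOREM 3. By §§4 and 5, condition (a) implies all the others. Suppose (a) fails, and take the sequences of Theorem 6. The translates

$$\tilde f_\alpha=f_\alpha(\cdot+u_\alpha-w),\qquad\tilde g_\alpha=g_\alpha(\cdot+v_\alpha-w)$$

belong to $\mathcal F$ and have the same limits $f_\infty$, $g_\infty$.

The sums $\tilde f_\alpha+\tilde g_\alpha$ are finite at $w$ and have the subgradient $p_\alpha+q_\alpha$ there. The sum $f_\infty+g_\infty$ is finite and minimal at $0$. If (b) held, we would have $-w\in\partial(f_\infty+g_\infty)(w)$, contrary to monotonicity. So (b) fails.

Since $w\cdot(p_\alpha+q_\alpha)\to-1$, we may assume that $w\cdot p_\alpha\le-1/3$, after passing to a subsequence and possibly interchanging the two sequences. Define $A\colon R\to R^n$ by $At=tw$. The function $\tilde f_\alpha A$ has the subgradient $w\cdot p_\alpha$ at $t=1$. Resolvents on $R$ are nondecreasing, so its resolvent is at least $1$ at the point $2/3$. The resolvent for $f_\infty A$ fixes $0$, and so is at most $2/3$ there. Thus (d) fails.

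Next consider $\psi_\alpha(x)=f_\alpha(x)+\frac14w\cdot x$, which belongs to $\mathcal F$. It satisfies

$$\psi_\alpha(x)\ge\tfrac14w\cdot x,\qquad\psi_\alpha(x)\ge\psi_\alpha(u_\alpha)+(p_\alpha+\tfrac14w)\cdot(x-u_\alpha),$$

where $(p_\alpha+\frac14w)\cdot w<0$. Hence it attains finite minima on the lines $\{tw\}$ and $\{u_\alpha+tw\}$. All minimizers on the first line have $t\le0$, and all on the second have $t\ge0$. They are therefore separated by a distance of at least $w\cdot u_\alpha$, which tends to $1$. The distance between the lines tends to $0$. So (f) fails for the orthogonal projection onto $w^\perp$.

Finally, the family of conjugates is also invariant and not of finite type. Conditions (b) and (d) fail for it. By Theorem 1, (c) and (e) fail for $\mathcal F$. $\square$

In the failure of (b) the limit domains are subspaces, so $0\in\operatorname{ri}(\operatorname{dom}f_\infty-\operatorname{dom}g_\infty)$. Thus, if the relative interior form of (1.1) makes proper sums converge up to constants in an invariant family, then no qualification is needed in that family at all.

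EXAMPLE 3. Invariance cannot be omitted from Theorem 3. Addition is trivially stable on the family consisting only of the Euclidean norm on $R^2$. But the Hessians of the norm include all positive semidefinite matrices of rank one, so (3.1) cannot hold on a cone with interior points.

**7. Maximal monotone operators.** The classification extends to operators which are not subdifferentials. A family $\mathcal T$ of maximal monotone operators on $R^n$ is *invariant* if, along with $T$, it contains each operator $x\mapsto tT(a+sx)+c$ with $s,t>0$. We call $\mathcal T$ *stable* if the following holds for every linear $A$ into $R^n$. Whenever $T_\alpha\in\mathcal T$ converge to a maximal monotone $T_\infty$, and $A^*T_\alpha A$ has nonempty graph for $\alpha=1,\dots,\infty$, we have $A^*T_\alpha A\to A^*T_\infty A$.

**THEOREM 7.** If $\mathcal T$ is of finite type, then $\mathcal T$ and the family of its inverses are stable, and for $T\in\mathcal T$ the operator $A^*TA$ is maximal monotone whenever its graph is nonempty. Conversely, if $\mathcal T$ is invariant and both it and the family of its inverses are stable, then $\mathcal T$ is of finite type.

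PROOF. We first prove maximality. Let $y_0\in T(Ax_0)$ and fix $w$. The mapping $A^*(Y_\lambda T)A$ is continuous and monotone, hence maximal. So for $0<\lambda\le1$ there are $x_\lambda,y_\lambda$ with

$$x_\lambda+A^*y_\lambda=w,\qquad y_\lambda\in T(Ax_\lambda-\lambda y_\lambda).$$

Put $u=A(x_\lambda-x_0)-\lambda y_\lambda$ and $p=y_\lambda-y_0$. The inequality $u\cdot p\ge0$ gives

$$(x_\lambda-x_0)\cdot(w-x_\lambda-A^*y_0)\ge\lambda y_\lambda\cdot(y_\lambda-y_0)\ge-\|y_0\|^2/4 .$$

Hence $x_\lambda$ and $A^*y_\lambda$ are bounded.

The pair $(u,p)$ lies in one of finitely many products $C\times C^+$. By Lemma 5, $p=p'+p''$ with $p''\in C^+$, $A^*p''=0$ and $\|p'\|\le\kappa\|A^*p\|$, where $\kappa$ does not depend on $\lambda$. Then $0\le u\cdot p''=-\lambda y_\lambda\cdot p''$. Consequently $\|y_\lambda\|^2\le y_\lambda\cdot(y_0+p')$, and $y_\lambda$ is bounded. A cluster point as $\lambda\downarrow0$ satisfies $y\in T(Ax)$ and $x+A^*y=w$. Thus $A^*TA$ is maximal.

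Limits retain their type, so this applies to $T_\infty$ as well. The proofs of Lemma 4 and Theorem 4 now apply with $T$ and $A^*TA$ in place of $\partial f$ and $\partial(fA)$, constant sequences taking the place of Lemma 3. This gives stability. The inverses are covered by Lemma 1.

For the converse, let $\Delta$ be the closure of the union of the sets $G(T)-G(T)$, $T\in\mathcal T$. By invariance, $\Delta$ is unchanged by positive scaling of either component. We claim that each unit vector $w$ has an $\varepsilon>0$ such that

$$(u,p)\in\Delta,\quad\|u-w\|<\varepsilon\quad\Longrightarrow\quad w\cdot p\ge0.\tag{7.1}$$

Otherwise there are $T_\alpha\in\mathcal T$ whose graphs contain $(0,0)$ and $(u_\alpha,p_\alpha)$, with $u_\alpha\to w$ and $w\cdot p_\alpha=-1$. By Theorem 2 we may assume $T_\alpha\to T_\infty$. Apply stability to $T_\alpha(\cdot+u_\alpha-w)$ and $At=tw$. It places $(1,-1)$ in the graph of $A^*T_\infty A$, which also contains $(0,0)$. This contradicts monotonicity. The same argument gives (7.1) with the components of $\Delta$ interchanged.

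Let $K$ be the set of derivatives of the mappings $Y_\lambda T$. If $M\in K$ belongs to the parameter $\lambda$, then $(h-\lambda Mh,Mh)\in\Delta$ for all $h$. We check the two conditions of Lemma 6 at a unit vector $w$.

First let $\|h-w\|<\varepsilon/2$ and $p=Mh$. If $w\cdot p<0$, then $\lambda\|p\|^2\le h\cdot p\le\|h-w\|\,\|p\|$. So $\|h-\lambda p-w\|<\varepsilon$, contradicting (7.1). Hence $w\cdot Mh\ge0$.

For the second condition it suffices to have $\|Mw\|\le\gamma\,w\cdot Mw$ on $K$ for some $\gamma$. Otherwise there are $M_\alpha\in K$ with $M_\alpha w/\|M_\alpha w\|\to\eta$ and $\eta\cdot w=0$. Put $h=w-t\eta$ and $p=M_\alpha h$. By taking $\alpha$ large and then $t>0$ small, we can bring $p/\|p\|$ as close to $\eta$ as we wish. But then $\eta\cdot(h-\lambda p)=-t-\lambda\eta\cdot p<0$, contradicting the interchanged form of (7.1) at $\eta$.

Lemma 6 now gives finitely many acute cones $C$ covering $R^n$. By smoothing and integrating along segments, $(Y_\lambda T)(x+u)-(Y_\lambda T)(x)\in C^+$ whenever $u\in C$. So if $(u,p)\in G(T)-G(T)$, then $(u+\lambda p,p)\in\bigcup C\times C^+$ for every $\lambda>0$. Let $\lambda\downarrow0$ and apply Lemma 1. $\square$

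As in Corollary 4A, it follows that finite sums of operators from a family of finite type are maximal monotone when nonempty. Such sums converge when their terms converge to maximal monotone operators and all the sums, including that of the limits, are nonempty. For these families this removes the interiority hypothesis from [10, Theorem 9].

**8. Discretization.** The grids $sZ^n$ converge to $R^n$ as $s\downarrow0$, so restriction to a grid is another operation which may or may not preserve convergence. For separable functions, Hochbaum and Shanthikumar [6] bounded the distance between integer and real minimizers independently of the function. We determine the invariant families for which such a bound holds in proximal form. Write $\hat f=f+\frac12\|\cdot\|^2$.

**THEOREM 8.** For an invariant family $\mathcal F$ of closed proper convex functions on $R^n$, the following are equivalent.

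(a) $\mathcal F$ is of finite type, with cones generated by integer vectors.

(b) There is a $\rho$ such that, for each $f\in\mathcal F$ which is finite somewhere on $Z^n$, every minimizer of $\hat f$ on $Z^n$ lies within $\rho$ of its minimizer on $R^n$.

(c) Whenever $f_\alpha\in\mathcal F$ converge to a closed proper convex $f_\infty$, positive numbers $s_\alpha$ tend to $0$, and $\hat f_\alpha$ attains a finite minimum on $s_\alpha Z^n$ at $z_\alpha$, the points $z_\alpha$ converge to the minimizer of $\hat f_\infty$.

PROOF. (a)$\Rightarrow$(b). This is the usual proximity argument [4], [6]. After the cones are intersected with the orthants, the functions $\hat f$ satisfy (3.1). Let $x$ be the real minimizer and $z$ an integer one. Write $z-x=\sum t_jh_j$ with $t_j\ge0$, where the $h_j$ are fixed nonzero integer generators of one of the cones. If some $t_j\ge1$, then

$$\hat f(x+h_j)+\hat f(z-h_j)\le\hat f(x)+\hat f(z).$$

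This is impossible, since $\hat f(x+h_j)>\hat f(x)$ and $\hat f(z-h_j)\ge\hat f(z)$. Hence $\|z-x\|\le\sum\|h_j\|$.

(b)$\Rightarrow$(c). By invariance, (b) is equivalent to the estimate

$$\|z-J_{\partial f}(c)\|\le\rho s\tag{8.1}$$

for every minimizer $z$ of $f+\frac12\|\cdot-c\|^2$ on a grid $a+sZ^n$ meeting $\operatorname{dom}f$. Take $a=c=0$ and use Theorems 1 and 2.

(c)$\Rightarrow$(b). Suppose the $\hat f_\alpha$ have integer minimizers $z_\alpha$ at distances $1/s_\alpha\to\infty$ from their real minimizers. Put

$$g_\alpha(x)=s_\alpha^2f_\alpha(z_\alpha+x/s_\alpha)+s_\alpha z_\alpha\cdot x .$$

Then $g_\alpha\in\mathcal F$, and $\hat g_\alpha$ is minimized on $s_\alpha Z^n$ at $0$ and on $R^n$ at a unit vector. By Theorems 1 and 2, a subsequence of $(g_\alpha)$ converges after constants are added. For its limit $g_\infty$, the minimizer of $\hat g_\infty$ is a unit vector. This contradicts (c).

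(b)$\Rightarrow$(a). Let the rows of $B$ be all integer vectors of norm at most $2\rho$. Fix $f\in\mathcal F$, $a\in\operatorname{dom}f$, $c,p\in R^n$ and $s>0$. For $0\le t\le1$ consider the minimizers of

$$f(z)+\tfrac12\|z-c\|^2-t\,p\cdot z,\qquad z\in a+sZ^n .$$

By (8.1), applied at $c+tp$, they all lie in one finite set. The minimum is thus a concave piecewise affine function of $t$. Its pieces give points $z_1,\dots,z_r$ such that $z_1$ is optimal at $t=0$, $z_r$ is optimal at $t=1$, consecutive points are optimal for a common $t$, and $p\cdot(z_{j+1}-z_j)\ge0$.

By (8.1), each $(z_{j+1}-z_j)/s$ is a row of $B$. Therefore $(p,z_r-z_1)\in\Delta_B$. Letting $s\downarrow0$ and using (8.1) once more, we get

$$\big(p,\ J_{\partial f}(c+p)-J_{\partial f}(c)\big)\in\Delta_B .$$

So all the resolvents have type $B$. The constructions in Lemma 1 preserve rationality, and hence the operators $I+\partial f$ have a common rational type $B'$. Replacing $f$ by $tf$ shows that $t^{-1}I+\partial f$ has type $B'$. Letting $t\to\infty$ shows that $\partial f$ has type $B'$. The implications (ii)$\Rightarrow$(iii)$\Rightarrow$(i) of Lemma 2 then produce rational cones, which proves (a). $\square$
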